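# Supertagging with valency constraints is NP-complete: A proof without weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic parser that predicts supertags must ensure that, for each label, the arguments requested match the arguments supplied. Petit, Corro and Yvon (2023) proved that it is NP-complete to decide whether a sequence of supertags can meet this constraint and reach a given weight. Their reduction from 3-dimensional matching uses three families of supertags, held in place by position-dependent weights and a threshold. We give a reduction from the same problem with one family of supertags and no weights. A single count proves both directions. The proof also yields a stronger conclusion: it is NP-complete even to decide whether the supertagging integer linear program is feasible.

## 1 Introduction

Supertagging describes, word by word, how the parts of a sentence expect to combine. If these descriptions are chosen independently, they may fit together into no parse at all. Petit et al. (2023) therefore impose a global counting constraint, the *companionship principle*. Their Theorem 1 states that the resulting decision problem is NP-complete, which motivates their use of integer linear programming.

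In their proof, two mechanisms share the work. The weights force each position to take a supertag of the intended kind, and the companionship principle then forces these choices to form a matching. In this work, we remove the first mechanism. The idea is that $n$ vectors $v_i$ sum to a target $t$ exactly when the vectors $nv_i-t$ sum to zero, so no position has to be set aside to carry the target. This change of variables is known from work on $k$-SUM (Abboud et al., 2014, Lemma 3.1). What we add is its use for supertagging.

This note makes two contributions:

- we prove the full theorem by a reduction with one supertag per triple and interchangeable positions;
- we show, by the same reduction, that satisfying the companionship principle is already NP-complete, whatever the objective.

**Notations.** We write $[n]=\{1,\dots,n\}$ and use brackets $[\![\cdot]\!]$ for multisets. Sequences and multisets in an input are listed entry by entry, repetitions included.

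## 2 Background

### 2.1 Semantic supertagging

We follow the definitions of Petit et al. (2023, Section 3.1).

**Supertags.** Let $L$ be a finite set of labels. A supertag is a nonempty finite multiset of elements of $L\times\{-,+\}$. An entry $(l,-)$ is a **substitution site**, which requests an argument with label $l$. An entry $(l,+)$ is a **root**, which supplies one.

Given a set $S$ of supertags and a sequence of $n$ concept instances, an *assignment* is a sequence $(s_1,\dots,s_n)\in S^n$. Given rational weights $\phi_{i,s}$ for $i\in[n]$ and $s\in S$, its linear weight is $\sum_{i\in[n]}\phi_{i,s_i}$.

**The companionship principle (CP).** An assignment satisfies the CP if, for every label $l$, its supertags contain in total as many roots $(l,+)$ as substitution sites $(l,-)$. For example, the assignment consisting of $[\![(\text{agent},+)]\!]$ and $[\![(\text{agent},-)]\!]$ satisfies the CP. It no longer does if we add $(\text{theme},-)$ to the second supertag.

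### 2.2 3-dimensional matching

An instance consists of pairwise disjoint sets $A,B,C$, each with $n\ge1$ elements, and a set of triples $D\subseteq A\times B\times C$. Let $U=A\cup B\cup C$, and regard each triple as a 3-element subset of $U$. A *perfect matching* is a list $d_1,\dots,d_n\in D$ of pairwise disjoint triples. Since $|U|=3n$, this is the same as a list in which each $u\in U$ belongs to $d_i$ for exactly one index $i$.

Deciding whether a perfect matching exists is NP-complete (Karp, 1972). This is the only external result we use, and it is also the starting point of the original proof.

## 3 Complexity of supertagging

**Theorem 1.** *It is NP-complete to decide, from a set of supertags, a sequence of concept instances, supertag weights and a threshold $m$, whether some assignment satisfies the CP and has linear weight at least $m$. This remains true when $m$ and all weights are zero.*

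*Proof.* The problem is in NP, since an assignment is checked by adding its weights and counting its entries.

Given an instance of 3-dimensional matching, take $n$ concept instances and the label set $L=U$, and set $m$ and all weights to zero. For each triple $d\in D$, create a supertag $s_d$ consisting of

- one substitution site $(u,-)$ for each $u\in U$;
- $n$ copies of the root $(u,+)$ for each $u\in d$.

There are $|D|$ supertags with $6n$ entries each, so the construction takes polynomial time.

Every assignment $(s_{d_1},\dots,s_{d_n})$ reaches the threshold. For each label $u$, it contains

$$
n \ \text{ substitution sites}\qquad\text{and}\qquad n\cdot\bigl|\{i\in[n] : u\in d_i\}\bigr| \ \text{ roots}.
$$

It therefore satisfies the CP if and only if each $u$ belongs to $d_i$ for exactly one $i$, that is, if and only if $d_1,\dots,d_n$ is a perfect matching. $\square$

**Comparison with the original proof.** Petit et al. (2023) create one concept instance per element of $A\cup B\cup C$. Their supertags have three forms: $[\![(b,-),(c,-)]\!]$, $[\![(b,+)]\!]$ and $[\![(c,+)]\!]$. Each form has its own rule for the positions where it earns weight 1.

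Verifying that reduction takes three steps. One shows that the threshold forces every position to earn its weight, one deduces from the CP that the triples chosen at the positions of $A$ are disjoint, and conversely one builds an assignment from a matching. In the proof above there is nothing to force, because every assignment is already a list of $n$ triples. The CP for label $u$, divided by $n$, is the matching condition for $u$. Table 1 lists the differences.

| | Petit et al. (2023) | This work |
|---|---|---|
| Concept instances | $3n$, of three kinds | $n$, interchangeable |
| Families of supertags | 3 | 1 |
| Weights | three position-dependent rules | all zero |
| Threshold | $3n$ | zero |
| Correctness | forcing, decoding, converse | one equivalence |
| Entries per supertag | at most 2 | $6n$ |

*Table 1: The two reductions from 3-dimensional matching.*

The weights cannot simply be deleted from the original construction. For any triple $(a,b,c)\in D$, repeating its three supertags $n$ times satisfies the CP, whether or not a perfect matching exists.

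**Feasibility of the integer linear program.** The program of Petit et al. (2023) gives each concept instance a multiset of roots from a set $S^+$ and a multiset of substitution sites from a set $S^-$. Its constraints say that the two are not both empty and that the CP holds. Our supertags all have the same substitution sites, so they form exactly such a product, with $|S^-|=1$. Hence deciding whether this program has a feasible integer point is NP-complete. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can find such a point whenever one exists, even with no guarantee on its weight.

## 4 Related work

**Counting constraints in parsing.** Petit et al. (2023) is the closest work, and it contains the only earlier proof of the theorem that we know. The name of the companionship principle comes from Bonfante et al. (2009). Bonfante et al. (2004) filter lexical choices by requiring positive and negative polarities to cancel.

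**Hardness for grammar formalisms.** Brew (1992) uses 3-dimensional matching to show that generation from a bag of lexical items is NP-complete. Dörre (1996) reduces 3-Partition to parsing with semidirectional Lambek grammars. Like us, he writes multiplicities in unary and reads a solution off balanced counts. His construction gives each word its own lexical entries and places the target counts on one distinguished word.

**Zero-sum problems.** Abboud et al. (2014) use the map $v\mapsto kv-t$ to move the target of a sum of $k$ vectors to zero. Counting roots positively and substitution sites negatively, our supertag $s_d$ is the image of the indicator vector of $d$ under this map, with $k=n$ and $t$ the all-ones vector.

## 5 Conclusion

We proved that supertagging with the companionship principle is NP-complete using one supertag per triple and one count per label. The proof shows that the counting constraint is hard on its own, with no help from the weights.

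## Limitations

Our supertags are larger than those of the original reduction, and they contain repeated entries. The theorem allows both, and Appendix A shows that hardness without weights needs neither. The original construction also gives, beyond its stated theorem, hardness of the weighted problem with at most two entries per supertag. We do not reprove that refinement. Finally, both reductions let the label set grow with the input, so neither shows hardness for a fixed inventory of labels.

## A Small supertags

The following variant is not needed for Theorem 1.

**Theorem 2.** *With zero weights and threshold, the problem remains NP-complete when every supertag has three entries with distinct labels.*

*Proof.* Membership in NP is as before. Given an instance of 3-dimensional matching, identify $U$ with the integers modulo $3n$. Use the labels in $U$ and one new label $e_u$ for each $u\in U$. Take $4n$ concept instances and the supertags

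$$
r_d=[\![(u,+):u\in d]\!]\quad(d\in D),\qquad
t_u=[\![(u,-),(e_u,+),(e_{u+1},-)]\!]\quad(u\in U).
$$

This construction takes polynomial time. If $d_1,\dots,d_n$ is a perfect matching, using each $r_{d_i}$ and each $t_u$ once gives an assignment that satisfies the CP.

Conversely, consider an assignment that satisfies the CP. The label $e_{u+1}$ shows that $t_u$ and $t_{u+1}$ occur equally often, so all the $t_u$ occur the same number $k$ of times. The label $u$ then shows that $u$ lies in exactly $k$ of the chosen triples, counted with repetition. Hence $3nk$ positions carry some $t_u$, and $3nk/3=nk$ positions carry some $r_d$. There are $4n$ positions in all, so $k=1$ and the chosen triples form a perfect matching. $\square$
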